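# Tree Search with a Noisy Value Oracle: Greedy Descent Has Order-Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the search for a near-optimal leaf in a tree of depth $H$ and branching factor $A$, when any node can be queried for an unbiased noisy estimate of the best reward below it. At noise level $\sigma$, greedy descent reaches accuracy $\varepsilon$ with $O(\sigma^2AH^3/\varepsilon^2)$ queries. We prove that no strategy improves on this order, whatever use it makes of backtracking or lookahead. Below a constant fraction of this budget, every strategy succeeds with probability exponentially small in $H$. We determine the sample complexity up to absolute constants jointly in depth, branching factor, noise, accuracy and confidence, for both fixed and expected budgets. The lower bound rests on a change of measure in which a good path is planted while the search is running.

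## 1 Introduction

Consider a learner that must choose a sequence $y$ of $H$ actions, each from a set of size $A$, to maximize an unknown reward $r(y)$. Partial sequences form a tree. The value of a node $v$ is the best reward still attainable from it,

$$V(v)=\max\{r(y): y \text{ is a leaf below } v\}.$$

The learner may query any node and receives its value plus noise. It then returns a leaf $\hat y$ and suffers the loss

$$V(\mathrm{root})-r(\hat y). \tag{1}$$

This is an idealized model of planning with a critic, and of step-by-step generation guided by a verifier. Without noise, $AH$ queries find an optimal leaf. We ask how many are needed with noise.

### 1.1 Greedy Descent and Backtracking

The simplest strategy compares the children of the current node and moves to the best-looking one. Its losses add up over the levels, so each comparison needs accuracy $\varepsilon/H$. The total cost is cubic in $H$. For binary trees this is the analysis given by Steinke [1] in the language of private selection.

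There are good reasons to expect better. When every comparison has a constant gap, a random walk that can return to the parent finds its target in $O(H)$ steps [3, 4]. In sampling problems, backtracking prevents errors in the values from compounding with depth [5, 6]. Moreover, Leeman and Manurangsi [2] reduce the dependence on depth to $H^2\operatorname{polylog}H$ for binary trees, using noisy queries to other Lipschitz functions of the rewards.

To our knowledge, it was not known whether any such improvement is possible with the value oracle itself. The lower bounds we know for this oracle come from embedding a bandit problem [8] or a single hidden target [4], and they are at most linear in $H$.

### 1.2 Main Results

We show that the cubic dependence is necessary. To achieve loss at most $\varepsilon$ with probability $1-\delta$, the optimal fixed budget and the optimal expected budget are, respectively,

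$$\Theta\!\left(\frac{\sigma^2AH^2\,(H+\log(1/\delta))}{\varepsilon^2}\right)\qquad\text{and}\qquad \Theta\!\left(\frac{\sigma^2\,(AH^3+\log(1/\delta))}{\varepsilon^2}\right).$$

Greedy descent attains the first rate. Greedy descent with verification and restarts attains the second. The algorithms use standard components, and our contribution is the lower bounds.

The main lower bound holds in a strong form. There is a distribution over instances in which the best leaf has reward $1$ and a blind guess has mean reward $1/A$. For every fixed $\gamma>0$, any strategy needs $\Omega_\gamma(\sigma^2AH^3)$ queries to obtain reward $1/A+\gamma$, even with probability $e^{-o(H)}$.

One cannot prove this by adding up $H$ bandit lower bounds. A query to a deep node carries information about every level above it, and lookahead does exploit this when the budget is small (Proposition 1). A good leaf is also cheap to verify, so a successful learner cannot be misled by altering the instance afterwards. We instead compare the search with an experiment in which the instance changes over time, and each good edge is planted just before the data could reveal it.

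### 1.3 Related Work

The closest results are the upper bounds of [1, 2]. By [2], no lower bound valid for all Lipschitz queries can exceed $H^2\operatorname{polylog}H$. Our result therefore separates the value oracle from that larger class.

Backtracking walks for noisy search go back to Feige et al. [3] and were developed for hierarchical observations by Wang, Cohen and Zhao [4]. They require the correct branch to be separated from the others by a gap. Rohatgi et al. [6], building on Sinclair and Jerrum [5], study sampling with an imperfect value function, whereas we study maximization with fresh noise.

Search in trees with random edge weights has been studied with exact observations [10, 11]. Sample complexity results for Monte Carlo tree search typically sample the leaves and seek a good first move [12, 13]. In [14], internal nodes report subtree averages under a smoothness assumption.

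Our upper bound uses the tournament with growing repetitions of [3], which plays the role of median elimination [7]. The last step of our lower bound derives a Chernoff bound from probabilities of intersections, as in [15].

## 2 Problem Statement

### 2.1 Problem Formulation

Let $A\ge2$ and $H\ge1$. Nodes are strings over $\{1,\dots,A\}$ of length at most $H$, and $|v|$ is the depth of $v$. We write $w\preceq v$ if $w$ is a prefix of $v$, and then call $w$ an ancestor of $v$. This includes $w=v$. The ancestor of a leaf $y$ at depth $h$ is $y^h$.

The reward $r$ is an arbitrary function from the leaves to $[0,1]$. In round $t$ the algorithm selects any node $v_t$, using its past observations and private randomness, and observes $V(v_t)+\eta_t$. The noise is i.i.d. and $\sigma$-sub-Gaussian: $\mathbb E e^{\lambda\eta_t}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

An algorithm is *$(\varepsilon,\delta)$-correct* if, for every reward and every such noise law, the loss (1) is at most $\varepsilon$ with probability at least $1-\delta$. Among such algorithms:

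- $N_{\rm fix}$ is the smallest deterministic bound on the number of queries;
- $N_{\rm exp}$ is the smallest worst-case expected number of queries.

All lower bounds use $\mathcal N(0,\sigma^2)$ noise. Logarithms are natural.

### 2.2 Preliminaries on Marked Trees

A *marking* $\xi$ marks exactly one child of each internal node. Let $W_\xi(v)$ be the number of marked ancestors of $v$. For $g>0$, the *counting instance* draws $\xi$ uniformly and sets

$$r(y)=1-g\,(H-W_\xi(y)),\qquad\text{so that}\qquad V(v)=1-g\,(|v|-W_\xi(v)).$$

Each unmarked step costs $g$. After subtracting a known quantity and rescaling, the observations become

$$Y_t=\mu W_\xi(v_t)+Z_t,\qquad \mu=g/\sigma,\qquad Z_t\sim\mathcal N(0,1). \tag{2}$$

We call $B=n\mu^2$ the *effort* of $n$ queries.

We also use two standard facts [9, Lemma 1]. First, suppose two Gaussian oracles have means that differ by $\Delta(v)$ at node $v$. The divergence between the transcript laws of an algorithm that stops almost surely is

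$$\mathrm{KL}(P\|P')=\mathbb E_P\sum_t\frac{\Delta(v_t)^2}{2\sigma^2}.$$

Second, by data processing, if an event has probability at least $1/2$ under $P$ and at most $\delta\le1/10$ under $P'$, then

$$\mathrm{KL}(P\|P')\ge\tfrac12\log\tfrac1{4\delta}\ge\tfrac16\log\tfrac1\delta. \tag{3}$$

## 3 The Greedy Descent Algorithm

### 3.1 Descent with a fixed budget

The algorithm $\mathrm{Descent}(\varepsilon,\delta)$ starts at the root and sets

$$b=\left\lceil 32\sigma^2H\,(H+\log(1/\delta))/\varepsilon^2\right\rceil .$$

At each level it runs a knockout tournament among the children of the current node. In stage $i=1,2,\dots$, the surviving children are paired, with one bye if their number is odd. Both members of each pair are queried $bi^4$ times, and the one with the larger average survives. The algorithm moves to the winner and never returns to an earlier level.

### 3.2 Verification and restart

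When only the expected budget is constrained, we make attempts $i=1,2,\dots$. Attempt $i$ runs $\mathrm{Descent}(\varepsilon/3,1/10)$ to obtain a leaf. It then queries the root and this leaf

$$b_i=\left\lceil 36\sigma^2\log(2^{i+1}/\delta)/\varepsilon^2\right\rceil$$

times each. The leaf is returned if the root average exceeds the leaf average by at most $2\varepsilon/3$. Otherwise the next attempt begins.

## 4 Performance Analysis

### 4.1 Sample Complexity

**Theorem 1.** *Let $A\ge2$, $H\ge1$, $0<\varepsilon\le\min\{1/20,\sigma H\}$ and $0<\delta\le1/10$. Up to absolute constant factors,*

$$N_{\rm fix}\asymp\frac{\sigma^2AH^2(H+\log(1/\delta))}{\varepsilon^2},\qquad N_{\rm exp}\asymp\frac{\sigma^2(AH^3+\log(1/\delta))}{\varepsilon^2}.$$

*The algorithms of Sections 3.1 and 3.2 attain these orders.*

The upper bounds follow from a bound on the loss at one level.

**Lemma 1.** *A tournament uses at most $600Ab$ queries. If $\Delta$ is the value of the current node minus that of the winner, then, conditionally on the past, $\mathbb E\exp\big(b\Delta^2/(32\sigma^2)\big)\le\sqrt2$.*

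The lower bounds involving $\delta$ follow from (3). The term $AH^3$ comes from the next theorem. Complete proofs are in Appendix A.

### 4.2 A Limit on Every Search Strategy

**Theorem 2.** *For every $\gamma\in(0,1/2]$ there is $c_\gamma>0$ with the following property. For all $A\ge2$, $H\ge1$ and $g,\sigma>0$, any algorithm that makes at most $c_\gamma\sigma^2AH/g^2$ queries on the counting instance satisfies*

$$\Pr\big(W_\xi(\hat y)\ge(1/A+\gamma)H\big)\le e^{-\gamma^2H}.$$

For a blind guess, Hoeffding's inequality gives $e^{-2\gamma^2H}$. Taking $g=1/H$ gives the strong form stated in Section 1.2. We now set up the argument and state its three lemmas.

**Normalization.** Put $\theta=\gamma/100$. By conditioning on its randomness and adding queries, we may assume that the algorithm is deterministic and makes exactly $n$ queries, with $B\le c_\gamma AH$. The case $n=0$ is a blind guess, so let $n\ge1$.

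One observation (2) can be simulated from $K$ observations with signal $\mu/\sqrt K$, by summing them and dividing by $\sqrt K$. This preserves $B$ and the joint law of $(\xi,\hat y)$. Taking $K$ large and renaming $n$ and $\mu$, we may assume that

$$\mu^2H\le\theta/2,\qquad \Pr(\Omega_0^c)\le\gamma^2e^{-H}/8,\qquad\text{where }\ \Omega_0=\{\max_t\mu|Z_t|\le\theta/2\}. \tag{4}$$

Indeed, $\Pr(\Omega_0^c)\le2(B/\mu^2)e^{-\theta^2/(8\mu^2)}$, which tends to zero with $\mu$.

**Loud nodes.** Let $n_w$ be the number of rounds with $w\preceq v_t$, and let

$$S_w(t)=\mu\sum_{s\le t:\ w\preceq v_s}Z_s .$$

A node $w$ is *loud* if $\mu^2n_w>\theta$ or $\min_tS_w(t)<-\theta$. A depth $h$ is *crowded* for a leaf $y$ if more than $\theta A$ siblings of $y^h$ are loud.

**Lemma 2.** *If $c_\gamma$ is small enough, then with probability at least $1-\gamma^2e^{-H}/8$ no leaf has more than $2\theta H$ crowded depths.*

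Call a depth $h$ *clean* if $\hat y^h$ is marked and $h$ is not crowded for $\hat y$. For $G=\{h_1<\dots<h_m\}\subseteq\{1,\dots,H\}$, let $\mathcal E_G$ be the event that $\Omega_0$ holds and every depth in $G$ is clean. We bound its probability through an auxiliary experiment.

**The planting experiment for $G$.** Put $\alpha=1/(1+\theta A)$. The experiment maintains a marking, a counter $j$, and a set of *live* nodes. Initially the marking $\xi_0$ is uniform, $j=0$, and all nodes with depth in $G$ are live. During a round, a live node at depth $h_i$ has *range* $k=i-j\ge1$, where $j$ is the counter at the start of the round.

Round $t$ has four steps.

1. The algorithm selects $v_t$ and observes $Y_t=\mu W_{\xi_{t-1}}(v_t)+Z'_t$, where $Z'_t$ is a fresh standard Gaussian. Define $S'_w(t)$ as $S_w(t)$, with $Z'$ in place of $Z$.
2. A live node $w$ of range $k$ *fires* if $S'_w(t)\ge\theta/k$. Its weight is $\alpha^k$. Let $a_t$ be the total weight of the nodes that fire.
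3. At most one node is *selected*. A firing node of range $k$ is selected with probability $\alpha^k/(1+a_t)$, and no node is selected with probability $1/(1+a_t)$. If a node at depth $h_i$ is selected, each of its ancestors at depths $h_{j+1},\dots,h_i$ becomes the marked child of its parent, and the counter becomes $i$. The resulting marking is $\xi_t$.
4. All nodes that fired cease to be live. So do all nodes at depths $h_l$ with $l$ at most the new counter.

The algorithm sees only the observations. Write $\mathbb E'$ for expectation in this experiment.

**Lemma 3.** *There is $C_\gamma$, depending only on $\gamma$, such that $\mathbb E'\prod_{t\le n}(1+a_t)\le\exp(C_\gamma B/A)$ for every $G$.*

A query affects one node of every range, but the geometric weights keep its total effect bounded independently of $H$. When the counter advances, the threshold of each remaining live node rises. Each such node must therefore accumulate new noise before it can fire at its larger weight.

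**Lemma 4.** *With $q=1/A+5\theta$, we have $\Pr(\mathcal E_G)\le q^{|G|}\,\mathbb E'\prod_{t\le n}(1+a_t)$.*

To prove this, we reproduce each outcome in $\mathcal E_G$ by nearly $A^{|G|}$ different runs of the planting experiment, each of comparable Gaussian likelihood. Lemmas 3 and 4 give the number of clean depths an essentially binomial upper tail, and Lemma 2 accounts for the other depths.

**Remark 1 (other oracles).** On the counting instance, the multiset $\{r(y)-V(v):v\preceq y\}$ depends only on $|v|$. The mean reward below $v$, its soft maximum at any temperature, and its quantiles all equal $V(v)$ plus a known function of depth. Theorem 2 therefore also holds when any of these can be queried with the same Gaussian noise.

**Remark 2 (private selection).** In the model of [1], a privacy budget $\rho$ buys $n$ queries of variance $n/(2\rho)$, so $B=2\rho g^2$. Take $A=2$ and $g$ a small multiple of $\sqrt{H/\rho}$. Theorem 2 shows that the error $O(H^{3/2}/\sqrt\rho)$ of [1] is optimal among procedures that access the losses only through subtree minima of a fixed complete binary tree.

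### 4.3 The Effect of Lookahead at Small Budgets

Call an algorithm *stepwise* if it queries only the children of its current node and moves irrevocably to one of them. The next result shows that the levels of the counting instance are not separate problems.

**Proposition 1.** *Let $A=2$, let $k$ divide $H$, and suppose $\mu^2\le1/k$. With effort at most $4H/k^2$, every stepwise algorithm has $\mathbb EW_\xi(\hat y)\le H/2+H/(2k)$. With the same effort, an algorithm that looks $k$ levels ahead has $\mathbb EW_\xi(\hat y)\ge H/2+H/(200\sqrt k)$.*

Thus a small advantage $\gamma$ over guessing costs effort $\Omega(\gamma^2H)$ for stepwise algorithms and $O(\gamma^4H)$ with lookahead. By Theorem 2, the effort for any fixed advantage is still linear in $H$.

## 5 Conclusion

We determined the minimax sample complexity of tree search with an unbiased noisy value oracle. It is cubic in the depth, and with a fixed budget, backtracking and lookahead can improve on greedy descent by at most a constant factor. The result concerns the worst case and leaves room for gains on structured instances. We have not optimized $c_\gamma$, and its exact order as $\gamma\to0$ remains open.

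## Appendix A: Detailed Proofs

We derive the two theorems from the lemmas, and then prove the lemmas and the proposition.

### A.1 Proof of Theorem 1

**Upper bound on $N_{\rm fix}$.** Let $\Delta_h$ be the loss at level $h$. Applying Lemma 1 successively gives

$$\mathbb E\exp\Big(\frac{b}{32\sigma^2}\sum_h\Delta_h^2\Big)\le2^{H/2}\le e^H.$$

By Markov's inequality, $\sum_h\Delta_h^2\le32\sigma^2(H+\log(1/\delta))/b\le\varepsilon^2/H$ with probability at least $1-\delta$. On this event, Cauchy–Schwarz gives $\sum_h\Delta_h\le\varepsilon$. The number of queries is at most $600AHb$. Since $\varepsilon\le\sigma H$, rounding $b$ up costs only a constant factor.

**Upper bound on $N_{\rm exp}$.** In attempt $i$, the estimated difference errs by more than $\varepsilon/3$ with probability at most

$$2\exp\big(-b_i\varepsilon^2/(36\sigma^2)\big)\le\delta2^{-i}.$$

If no such error occurs, the returned leaf has loss at most $\varepsilon$. Each attempt is accepted with conditional probability at least $1-1/10-\delta/2\ge3/4$. The expected cost is therefore at most

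$$\sum_{i\ge1}4^{1-i}\big(O(\sigma^2AH^3/\varepsilon^2)+2b_i\big),$$

which has the claimed order.

**The term $AH^3$.** Use the counting instance with $g=20\varepsilon/H$, whose rewards lie in $[0,1]$. Loss at most $\varepsilon$ requires $W_\xi(\hat y)\ge0.95H\ge(1/A+0.45)H$.

Take a correct algorithm with expected cost at most $N$ on every instance, and stop it after $\lfloor20N\rfloor$ queries. It still succeeds with probability at least $0.85$, which exceeds $e^{-0.45^2H}$. Theorem 2 forces $20N>c_{0.45}\sigma^2AH/g^2$. Hence

$$N_{\rm fix}\ge N_{\rm exp}=\Omega(\sigma^2AH^3/\varepsilon^2).$$

**The confidence term in $N_{\rm fix}$.** Draw a uniform marking. Let $\ell(v)$ be the depth of the deepest unmarked ancestor of $v$, counting the root as unmarked. Put $g=2\varepsilon/H$ and $r(y)=1-g\ell(y)$. Moving to a marked child preserves $\ell$, and moving to any other child increases it. Therefore $V(v)=1-g\ell(v)$.

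For fixed $v$, the variable $R(v)=|v|-\ell(v)$ satisfies $\Pr(R(v)\ge k)\le A^{-k}$. Thus

$$\mathbb ER(v)^2\le\sum_{k\ge1}(2k-1)A^{-k}\le6/A.$$

Take a correct algorithm with $n$ queries. Let $P'$ be the joint law of the marking and the transcript. Let $P$ be the joint law when the oracle instead has mean $1-g|v|$. Under $P$ the transcript is independent of the marking, so

$$\mathrm{KL}(P\|P')\le\frac{ng^2}{2\sigma^2}\cdot\frac6A=\frac{12n\varepsilon^2}{\sigma^2AH^2}.$$

The leaf $\hat y$ is unmarked with probability $1-1/A\ge1/2$ under $P$. An unmarked leaf has loss $2\varepsilon$, so this event has probability at most $\delta$ under $P'$. By (3),

$$n\ge\sigma^2AH^2\log(1/\delta)/(72\varepsilon^2).$$

**The confidence term in $N_{\rm exp}$.** For $i=1,2$, let $r_i(y)=2\varepsilon$ if the first action of $y$ is $i$, and $r_i(y)=0$ otherwise. The two value functions differ by at most $2\varepsilon$. A correct algorithm returns first action $1$ with probability at least $1-\delta$ under $r_1$, and at most $\delta$ under $r_2$. By (3), its expected cost under $r_1$ is at least $\sigma^2\log(1/\delta)/(12\varepsilon^2)$.

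The maximum of two lower bounds is at least half their sum, which completes the proof. ∎

### A.2 Proof of Theorem 2

Choose $c_\gamma$ so that Lemma 2 applies and $C_\gamma c_\gamma\le0.2\gamma^2$. Let $U$ be the number of clean depths. For $\lambda\ge0$, Lemmas 3 and 4 give

$$\mathbb E\big[e^{\lambda U}\mathbf 1_{\Omega_0}\big]=\sum_G(e^\lambda-1)^{|G|}\Pr(\mathcal E_G)\le\big(1+q(e^\lambda-1)\big)^He^{0.2\gamma^2H}.$$

By Hoeffding's lemma, $1+q(e^\lambda-1)\le e^{\lambda q+\lambda^2/8}$. Taking $\lambda=4(0.93\gamma)$ yields

$$\Pr\big(\Omega_0,\ U\ge(q+0.93\gamma)H\big)\le e^{-2(0.93\gamma)^2H+0.2\gamma^2H}\le e^{-1.5\gamma^2H}.$$

Suppose that $W_\xi(\hat y)\ge(1/A+\gamma)H$ and that $\hat y$ has at most $2\theta H$ crowded depths. Then

$$U\ge(1/A+\gamma-2\theta)H=(q+0.93\gamma)H.$$

By (4) and Lemma 2, the probability in the theorem is at most

$$e^{-1.5\gamma^2H}+\tfrac14\gamma^2e^{-H}\le e^{-\gamma^2H}\big(e^{-\gamma^2/2}+\tfrac14\gamma^2\big)\le e^{-\gamma^2H}.\qquad∎$$

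### A.3 Proof of Lemma 1

If stage $i$ takes place, it has $\lceil A2^{1-i}\rceil\le A2^{2-i}$ participants. The number of queries is thus at most $4Ab\sum_ii^42^{-i}=600Ab$.

Let $D_i\ge0$ be the decrease of the best surviving value in stage $i$, so that $\Delta=\sum_iD_i$. Fix a best participant in that stage. If it survives, then $D_i=0$. Otherwise $D_i\le|X|$, where $X$ is the difference of the averaged noises in its match.

Given the past, $X$ is $s$-sub-Gaussian with $s^2=2\sigma^2/(bi^4)$. For an independent standard Gaussian $Z$,

$$\mathbb Ee^{X^2/(4s^2)}=\mathbb Ee^{XZ/(\sqrt2s)}\le\mathbb Ee^{Z^2/4}=\sqrt2 .$$

So the convex function $\phi(x)=e^{bx^2/(32\sigma^2)}$ satisfies $\mathbb E\phi(2i^2D_i)\le\sqrt2$. Now write $\Delta=\sum_i\frac1{2i^2}(2i^2D_i)$. The coefficients sum to less than one. Jensen's inequality, with the remaining weight placed on $0$, gives $\mathbb E\phi(\Delta)\le\sqrt2$. ∎

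### A.4 Proof of Lemma 2

Fix a leaf $y$, and let $\partial y$ consist of the siblings of $y^1,\dots,y^H$. Every query has at most one ancestor in $\partial y$. Hence at most $B/\theta$ nodes of $\partial y$ have $\mu^2n_w>\theta$. If $c_\gamma\le\theta^3$, this number is at most $\theta^2AH$.

Let $L_y$ count the nodes $w\in\partial y$ for which $S_w$ falls below $-\theta$. Let $\bar S_w$ be $S_w$ stopped when this first happens. In each round at most one factor of $\prod_{w\in\partial y}\cosh(\lambda\bar S_w)$ changes, and that factor is determined before the noise is drawn. Since $\mathbb E\cosh(x+\lambda\mu Z)=e^{\lambda^2\mu^2/2}\cosh x$, we obtain

$$\mathbb E\big[\cosh(\lambda\theta)^{L_y}\big]\le\mathbb E\prod_{w\in\partial y}\cosh(\lambda\bar S_w(n))\le e^{\lambda^2B/2}.$$

Choose $\lambda$ with $\theta^2\log\cosh(\lambda\theta)=3+\log(8/\gamma^2)$, and require $c_\gamma\le2/\lambda^2$. There are $A^H\le e^{AH}$ leaves. Markov's inequality and a union bound give

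$$\Pr\big(\max_yL_y>\theta^2AH\big)\le\exp\big(-(1+\log(8/\gamma^2))AH\big)\le\gamma^2e^{-H}/8 .$$

Outside this event, every $\partial y$ has at most $2\theta^2AH$ loud nodes. Each crowded depth accounts for more than $\theta A$ of them, so there are at most $2\theta H$ crowded depths. ∎

### A.5 Proof of Lemma 3

Fix a smooth function $\psi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$\psi_k(x)=\psi\!\left(\frac{k(k+1)}\theta\Big(x-\frac\theta{k+1}\Big)\right).$$

Then $\psi_k(x)=0$ for $x\le\theta/(k+1)$, and $\psi_k(x)=1$ for $x\ge\theta/k$. Its first two derivatives are bounded by $k^4$ times a constant depending only on $\gamma$.

Consider the potential

$$\Phi_t=\sum_{w\text{ live after round }t}\alpha^{k(w)}\psi_{k(w)}(S'_w(t)),$$

with ranges $k(w)$ computed from the counter after round $t$. We have $\Phi_0=0$ and $\Phi_t\ge0$.

Condition on the first $t-1$ rounds, which determine $v_t$. Using the live nodes and ranges at the start of round $t$, set

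$$F(x)=\sum_{w\text{ live},\ w\preceq v_t}\alpha^{k(w)}\psi_{k(w)}\big(S'_w(t-1)+x\big).$$

We claim that

$$a_t+\Phi_t\le\Phi_{t-1}+F(\mu Z'_t)-F(0). \tag{5}$$

The right side is the potential evaluated just after step 1. The firing nodes contribute exactly $a_t$ to it. There are two cases.

- If no node is selected, the other nodes contribute exactly $\Phi_t$.
- If a node is selected, every node that stays live has its range reduced from some $k'$ to some $k\le k'-1$. It did not fire, so $S'_w(t)<\theta/k'\le\theta/(k+1)$. Thus $\Phi_t=0$.

This proves (5).

The node $v_t$ has at most one live ancestor of each range. Also, since $A\ge2$,

$$\sum_{k\ge1}k^4\alpha^k\le\frac1{\theta A}\sum_{k\ge1}k^4(1+2\theta)^{1-k}.$$

Consequently $|F|$, $|F'|$ and $|F''|$ are all at most $C'_\gamma/A$, for a constant depending only on $\gamma$. The second derivative of $e^{F(x)-F(0)}$ is then at most $2C_\gamma/A$ for a suitable $C_\gamma$. Taylor's theorem gives, conditionally on the past,

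$$\mathbb E'e^{F(\mu Z'_t)-F(0)}\le1+C_\gamma\mu^2/A.$$

Iterating with (5) yields $\mathbb E'\exp(\sum_ta_t+\Phi_n)\le e^{C_\gamma B/A}$. The lemma follows because $1+a_t\le e^{a_t}$ and $\Phi_n\ge0$. ∎

### A.6 Proof of Lemma 4

Let $\pi$ be the probability of any one marking, and let $\varphi$ be the standard Gaussian density. Since the algorithm is deterministic, $Y=(Y_1,\dots,Y_n)$ determines the queries and the output, in the same way in both experiments.

**Step 1: the total likelihood of all runs.** A run of the planting experiment is specified by $(\xi_0,Y,s)$, where $s$ is a feasible sequence of selections. These data determine $Z'_t=Y_t-\mu W_{\xi_{t-1}}(v_t)$. Let $k_t$ be the range of the node selected in round $t$, or $0$ if there is none. The density of the run is

$$\pi\prod_t\varphi(Z'_t)\frac{\alpha^{k_t}}{1+a_t}.$$

The sum $\sum_tk_t$ equals the final counter, which is at most $m$. Therefore

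$$\pi\int\sum_{\xi_0,s}\prod_t\varphi(Z'_t)\,dY\le\alpha^{-m}\,\mathbb E'\prod_t(1+a_t). \tag{6}$$

**Step 2: runs that reproduce a given outcome.** Fix an outcome $(\xi,Y)\in\mathcal E_G$ of the original experiment, and write $u_i=\hat y^{h_i}$. For each $i$, choose $w_i$ to be either $u_i$ or a sibling of $u_i$ that is not loud. As $h_i$ is not crowded, there are at least $((1-\theta)A)^m$ choices of $\mathbf w=(w_1,\dots,w_m)$.

Obtain $\xi_0$ from $\xi$ by moving the mark from $u_i$ to $w_i$ for every $i$. Follow the planting experiment from $\xi_0$ with the prescribed observations $Y$. In each round, select the deepest firing ancestor of $\hat y$, or no node if none of them fires. This defines a feasible sequence $s$.

For fixed $Y$, the map $(\xi,\mathbf w)\mapsto\xi_0$ is injective. Indeed, $Y$ determines the nodes $u_i$. The node $w_i$ is the child of the parent of $u_i$ that is marked in $\xi_0$. Moving these marks back to the $u_i$ recovers $\xi$.

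**Step 3: comparing likelihoods.** Let $t_i$ be the round in which the counter first becomes at least $i$, or $t_i=n$ if this never happens. The $i$-th mark is at $w_i$ for the observations in rounds $t\le t_i$, and at $u_i$ afterwards. Hence $Z'_t=Z_t+d_t$, where

$$d_t=\mu\sum_{i:\ t\le t_i}\big(\mathbf 1\{u_i\preceq v_t\}-\mathbf 1\{w_i\preceq v_t\}\big).$$

Terms with $w_i=u_i$ vanish. The other $w_i$ lie in $\partial\hat y$, so at most one of them is an ancestor of $v_t$. Using also (4), we get

$$-\mu\le d_t\le\mu H,\qquad \mu|Z'_t|\le\theta. \tag{7}$$

The log-likelihood ratio satisfies

$$\log\prod_t\frac{\varphi(Z_t)}{\varphi(Z'_t)}=\sum_t\Big(d_tZ'_t-\frac{d_t^2}2\Big)\le\sum_{i:\ w_i\ne u_i}\big(S'_{u_i}(t_i)-S'_{w_i}(t_i)\big). \tag{8}$$

This is a pointwise inequality, so the dependence of $d_t$ on later observations causes no difficulty.

Whenever $u_i$ fires, our selection rule moves the counter to at least $i$. Thus $u_i$ is still live at the start of round $t_i$, and $S'_{u_i}(t_i-1)<\theta$. By (7),

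$$S'_{u_i}(t_i)\le2\theta.$$

If $w_i\ne u_i$, then $w_i$ is not loud. The bound $d_t\ge-\mu$ gives

$$S'_{w_i}(t_i)\ge S_{w_i}(t_i)-\mu^2n_{w_i}\ge-2\theta.$$

Substituting into (8),

$$\prod_t\varphi(Z_t)\le e^{4\theta m}\prod_t\varphi(Z'_t). \tag{9}$$

**Step 4: summation.** Multiply (9) by $\pi$, sum over all pairs $(\xi,\mathbf w)$ with $(\xi,Y)\in\mathcal E_G$, and integrate over $Y$. By injectivity, no run is counted twice. Inequality (6) gives

$$\big((1-\theta)A\big)^m\Pr(\mathcal E_G)\le e^{4\theta m}\alpha^{-m}\,\mathbb E'\prod_t(1+a_t).$$

Finally, since $\theta\le1/200$ and $A\ge2$,

$$\frac{e^{4\theta}}{(1-\theta)A\alpha}=\frac{e^{4\theta}}{1-\theta}\Big(\frac1A+\theta\Big)\le(1+6\theta)\Big(\frac1A+\theta\Big)\le q.\qquad∎$$

### A.7 Proof of Proposition 1

**Stepwise algorithms.** Let $N_h$ be the number of queries at level $h$. Condition on the history before that level and on all marks at smaller depths. The marked child of the current node is then uniform.

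Each query has divergence $\mu^2/2$ between the two possibilities. So one of the two directed divergences between the transcript laws is at most $\mu^2/2$ times the conditional mean of $N_h$. By the inequalities of Pinsker and Jensen, the marked child is chosen with probability at most $1/2+\mu\sqrt{\mathbb EN_h}/4$. Summing over levels and applying Cauchy–Schwarz,

$$\mathbb EW_\xi(\hat y)\le H/2+\sqrt{HB}/4\le H/2+H/(2k).$$

**Lookahead.** From the current node, consider the two descendants obtained by repeating action $1$, or action $2$, exactly $k$ times. Query each $\lceil1/(k\mu^2)\rceil$ times and move to the one with the larger average. Each of the $H/k$ moves has effort at most $4/k$.

The marks strictly below the current node are independent of the past. The numbers $X$ and $X'$ of marks on the two continuations each have mean $k/2$. Their difference has the law of

$$D=\zeta_0+\tfrac12\sum_{i=1}^{2k-2}\zeta_i,$$

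where the $\zeta_i$ are independent uniform signs. Hence $\mathbb ED^2=(k+1)/2$ and $\mathbb ED^4\le3(\mathbb ED^2)^2$. The Paley–Zygmund inequality gives $\Pr(|D|\ge\sqrt k/2)\ge1/12$.

The comparison observes $D$ with Gaussian noise of variance $s^2\le2k$. With $Z$ an independent standard Gaussian, the expected number of marks gained in one move is

$$\frac k2+\frac12\,\mathbb E\Big[|D|\Pr\big(|Z|\le|D|/s\mid D\big)\Big]\ge\frac k2+\frac{\sqrt k}{48}\Pr\big(|Z|\le8^{-1/2}\big)\ge\frac k2+\frac{\sqrt k}{200}.$$

Summing over the $H/k$ moves proves the claim. ∎
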